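\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\Ic}{\mathcal I}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Kc}{\mathcal K}
\newcommand{\Eb}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Zb}{\mathbb Z}
\newcommand{\Rb}{\mathbb R}
\newcommand{\Cb}{\mathbb C}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\eps}{\varepsilon}
\newenvironment{proof}{\noindent\emph{Proof:} }{\hfill$\blacksquare$\medskip}

\title{The Energy Cost of Optimal Detection of 2D Gaussian\\ Random Fields Using Lattice Sensor Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
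Neyman-Pearson detection of a correlated stationary Gaussian field in white Gaussian noise is studied for $n$ sensors on a square lattice of fixed spacing. The sensors may run any interactive protocol over error-free digital links between neighbors, and energy is the expected number of bit-hops under noise alone. The least energy that reproduces the centralized optimal decision is shown to be $\Theta(n\log n)$ for hidden conditional autoregressions with bounded spectrum. It is $\Theta(n\log^{3/2}n)$ for sampled Mat\'ern fields of integer smoothness, including Whittle's field, and $\Theta(n\log^2 n)$ for all other Mat\'ern fields. If a small loss $\eps\ge1/n$ in the error exponent is allowed, $\log n$ is replaced by $\log(1/\eps)$. Among smooth spectra, the first law holds precisely for the rational ones. When one counts real-valued packets that depend continuously on the data, every bounded spectrum falls into one of two cases. Either it is rational and $\Theta(n)$ packet-hops give the optimal decision, or, for infinitely many $n$, no protocol improves on forwarding all the raw data by more than a constant factor.
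\end{abstract}

\noindent\textbf{\textit{Index Terms-}} Neyman-Pearson detection, error exponent, GMRF, Mat\'ern field, in-network fusion

\section{Introduction}

Suppose that a network of sensors must decide whether a correlated random field is present in a large area. How much energy must it spend to perform as well as a detector that sees every measurement? How much can be saved by giving up a little of the error exponent? Which property of the field decides the answer? On a line, a Gauss-Markov signal can be handled by passing the state of a Kalman filter from each sensor to the next. In the plane there is no such recursion. The noisy measurements of a Gauss-Markov random field (GMRF) are generally not Markov, and the likelihood ratio couples sensors at all distances.

We take the setting of Sung, Poor and Yu \cite{SPY08}. There are $n=L^2$ sensors on the lattice $\Ic=\{1,\dots,L\}^2$, one of which is the fusion center. The hypotheses are
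\begin{equation}\label{eq:hyp}
\Hc_0:\ Y_x=W_x,\ x\in\Ic \qquad\text{vs.}\qquad \Hc_1:\ Y_x=X_x+W_x,\ x\in\Ic,
\end{equation}
where the $W_x$ are i.i.d.\ $\mathcal N(0,\sigma^2)$ and $X$ is an independent zero-mean stationary Gaussian field. In \cite{SPY08}, all measurements are forwarded to the fusion center. This takes $\Theta(n^{3/2})$ packet-hops, so the information gathered per unit of energy decays as $\mathrm{area}^{-1/2}$. We determine what is possible when the sensors may process the data on the way.

\subsection{Summary of Results}

Throughout, the spacing and the false-alarm level are fixed, and the spectrum is bounded and not constant. Let $E_n(\eps)$ be the least expected number of bit-hops, under $\Hc_0$, with which the error exponent comes within $\eps$ of the centralized one. The case $\eps=0$ asks for the Neyman-Pearson decision itself. Put $\lambda=\log\min(n,1/\eps)$. For large $\lambda$, Theorem~\ref{thm:main} gives matching upper and lower bounds:
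\begin{center}
\begin{tabular}{l|c|c}
Signal field & $E_n(\eps)/n$ & Efficiency at $\eps=0$\\ \hline
Smooth rational spectrum, e.g., a lattice GMRF & $\Theta(\lambda)$ & $\Theta((\log\mathrm{area})^{-1})$\\
Sampled Mat\'ern field, integer smoothness & $\Theta(\lambda^{3/2})$ & $\Theta((\log\mathrm{area})^{-3/2})$\\
Sampled Mat\'ern field, other smoothness & $\Theta(\lambda^{2})$ & $\Theta((\log\mathrm{area})^{-2})$
\end{tabular}
\end{center}
The lower bounds allow arbitrary local processing and any number of rounds. The first row contains the conditional autoregression (CAR) model of \cite{SPY08}. The second contains the stochastic differential equation proposed there as the physical model behind the CAR. The two models therefore obey different energy laws.

Theorem~\ref{thm:rational} shows that no non-rational spectrum attains the first law. Theorem~\ref{thm:packets} returns to the accounting of \cite{SPY08}, in which a real number crosses a link at unit cost. For fixed schedules of continuous messages, the efficiency of the optimal detector stays bounded away from zero if the spectrum is rational. Otherwise it is of order $\mathrm{area}^{-1/2}$ along a sequence of network sizes, whatever the protocol.

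\subsection{Related Work}

The scaling laws of \cite{SPY08} and its sequel \cite{SPY09} assume that there is no in-network fusion. The closest work that allows fusion is that of Anandkumar, Yukich, Tong and Swami \cite{AYTS}. They compute the likelihood ratio with a bounded number of real packets per sensor when the \emph{measurements} form a Markov field with a local dependency graph, and their lower bound is the cost of a spanning tree. Their scheme adds up clique potentials, so it does not scale for a hidden field, whose dependency graph is generally complete. The exponent lost by fine quantization was found in \cite{GH,VB} for quantizers that act on each sample separately. Interactive testing of a correlation between two terminals is studied in \cite{HLPS}.

Several of our tools have earlier sources. Couplings with fixed marginals appear in distributed testing in \cite{Han}. Abelson \cite{Abelson} bounded the number of smooth real messages by the rank of a mixed Hessian. Our protocols use marching \cite{BR} and differentially quantized iterations (see \cite{MSL}). Lemma~\ref{lem:gap} is a 2D relative of Kronecker's theorem on Hankel matrices; see \cite{CS} for other multivariable versions. That branch points obstruct fast rational approximation is an idea of Gonchar \cite{Gonchar}. The product in Lemma~\ref{lem:entire} is a regularized determinant of the kind used in Floquet theory \cite{Kuchment}.

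Mat\'ern fields of integer smoothness are Markov in the continuum \cite{Whittle,LRL}. Guinness \cite{Guinness} found that, after sampling on a planar grid, the inverse covariance at smoothness one has no special sparsity. We show that the continuum Markov property survives in another form. The sampled spectrum is a ratio of two functions whose Fourier coefficients have Gaussian decay, and this produces the exponent $3/2$.

\section{Data and Network Model}

We scale the measurements so that $\sigma=1$. If $f$ is the spectral density of $X$, normalized as in \cite{SPY08}, put
\[
S=1+4\pi^2f,\qquad h=1/S .
\]
We always assume that $S$ is bounded and not almost everywhere constant. A bounded $2\pi$-periodic function $\phi(\omega)=\sum_{x\in\Zb^2}\phi_xe^{\iota x\cdot\omega}$ acts on $\ell^2(\Zb^2)$ by convolution, and we write $\phi[B,A]=(\phi_{x-x'})_{x\in B,\,x'\in A}$. The norm $|x|$ is the maximum norm, and $\|\cdot\|$ is the Euclidean or operator norm. A trigonometric polynomial has degree at most $k$ if its coefficients vanish for $|x|>k$. The singular values of a matrix are $s_1\ge s_2\ge\cdots$. The \emph{neighbors} of an $\ell\times\ell$ square $A\subset\Zb^2$ are the eight squares $A+\ell d$ with $d\in\{-1,0,1\}^2\setminus\{0\}$. Positive constants $c,C$ depend only on $S$ and on the level $\alpha\in(0,1)$, and may change from line to line.

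\begin{definition}[Rational and Mat\'ern spectra]
The spectrum $S$ is rational if $qS=a$ almost everywhere for trigonometric polynomials $a$ and $q\ne0$. It is Mat\'ern with smoothness $\nu>0$ if, for some $b,m>0$,
\begin{equation}\label{eq:matern}
S(\omega)=1+b\sum_{j\in\Zb^2}\bigl(m^2+\|\omega+2\pi j\|^2\bigr)^{-\mu},\qquad \mu=\nu+1 .
\end{equation}
\end{definition}

For a CAR with bounded spectrum, $1/f$ is a positive trigonometric polynomial, so $S$ is smooth and rational. Formula (\ref{eq:matern}) is obtained by sampling a continuum Mat\'ern field. The case $\nu=1$ is Whittle's field, which solves $(\nabla^2-\xi^2)X=\text{white noise}$, and $\nu=1/2$ is the exponential covariance. A Mat\'ern spectrum is real analytic, so the coefficients of $S$ and $h$ decay exponentially.

Let $\Sigma=S[\Ic,\Ic]$ and $J=\Sigma^{-1}$, so that $0<J\le\Id$. The log-likelihood ratio is
\[
\Lambda(y)=\log\frac{p_0(y)}{p_1(y)}=\tfrac12\log\det\Sigma-\tfrac12\,y^T(\Id-J)y .
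\]
Under $\Hc_0$ its variance is at most $n/2$ and its mean is $D_n=n\Kc+o(n)$, where $\Kc>0$ is the error exponent of \cite{SPY08}. The Neyman-Pearson detector decides $\Hc_0$ if and only if $\Lambda\ge\tau$, where $\Pb_0(\Lambda<\tau)=\alpha$. Its miss probability is $P^*=\Eb_0[e^{-\Lambda};\Lambda\ge\tau]$, and Chebyshev's inequality gives
\begin{equation}\label{eq:Pstar}
|\log P^*+D_n|\le C\sqrt n .
\end{equation}

\begin{definition}[Protocol]
Sensors at Euclidean distance one are joined by error-free links and may share a random seed independent of the data. In each round, each link carries in each direction one word of a binary prefix-free code. The code is determined by the seed and the earlier traffic on that link, and may consist of the empty word alone. The word is any measurable function of the seed, the sender's measurement and the words the sender has received. Almost surely finitely many bits are sent, and the fusion center decides from what it knows. The energy is the expected total number of bits under $\Hc_0$.
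\end{definition}

The prefix condition prevents free signaling by silence. For a given seed, the possible histories of a link, written as bit strings, form a prefix-free set. Hence the entropy of the history is at most $\log2$ times its expected length.

\begin{definition}[Information-energy function]
For $\eps\ge0$, $E_n(\eps)$ is the infimum of the energy over protocols with $P_F\le\alpha$ and $P_M\le e^{n\eps}P^*$. We write $\lambda=\log\min(n,1/\eps)$.
\end{definition}

\section{Performance Measure: Energy versus Error Exponent}

This section gives two general bounds on $E_n(\eps)$. The lower bound depends on the singular values of $h$ between adjacent squares. The upper bound depends on how well $S$ is approximated by ratios of trigonometric polynomials.

\subsection{A Lower Bound for All Protocols}

\begin{proposition}\label{prop:lower}
Let $\ell\le L/100$, and let $B$ be a neighbor of an $\ell\times\ell$ square $A$. Suppose that $s_r(h[B,A])\ge2s>0$ and $\ell^2\|S\|_\infty\sum_{|x|\ge L/4}h_x^2\le s$. Then
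\[
E_n(\eps)\ \ge\ c\,n\,\frac r\ell\Bigl(\frac\lambda2-2\log\frac1s-4\log\ell-C\Bigr).
\]
\end{proposition}

\begin{proof}
\emph{Step 1: cells.} Fix an admissible protocol of finite energy $E$. Tile the plane by $\ell\times\ell$ cells, with a uniformly random offset. Each link joins two different cells with probability $1/\ell$. We can therefore fix an offset for which the expected number $E'$ of bits sent between cells is at most $E/\ell$.

Choose $N\ge cn/\ell^2$ disjoint pairs of cells that are translates of $(A,B)$, lie at distance at least $L/4$ from $\Ic^c=\Zb^2\setminus\Ic$, and do not contain the fusion center. The Schur complement formula gives
\[
J=h[\Ic,\Ic]-h[\Ic,\Ic^c]\,h[\Ic^c,\Ic^c]^{-1}\,h[\Ic^c,\Ic].
\]
Here $\|h[\Ic^c,\Ic^c]^{-1}\|\le\|S\|_\infty$. Bounding the two outer factors by their Frobenius norms, we see that $s_r(J[B,A])\ge s$ for each chosen pair, which we again denote by $(A,B)$.

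\emph{Step 2: conditioning.} Call a cell $A$ \emph{good} if $\|Y_A\|^2\le R\ell^2$, where $R=16/(1-\alpha)$, and call a pair good if both of its cells are. Let $\Pi$ consist of the histories of all links between cells, together with the indicators of goodness of the $2N$ paired cells. Let $\Fc$ be generated by the seed, $\Pi$, and the measurements in the cell of the fusion center. The decision is $\Fc$-measurable.

For a fixed seed, each event $\{\Pi=\pi\}$ is a product $\prod_A\mathcal R_A$ over the cells. Indeed, it occurs exactly when each cell has the prescribed indicator, if any, and sends its words of $\pi$ on receiving its words of $\pi$. So under $\Hc_0$ the cells are independent given $\Fc$. The conditional law of a paired cell $A$ is the standard Gaussian restricted to $\mathcal R_A$. Its divergence from the standard Gaussian is $\Delta_A=-\log\Pb_0(Y_A\in\mathcal R_A)$. The sum of the $\Delta_A$ over all cells is $-\log\Pb_0(\Pi=\pi\mid\text{seed})$, so
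\begin{equation}\label{eq:entropy}
\Eb_0\sum_A\Delta_A\le(E'+2N)\log2 .
\end{equation}

\emph{Step 3: coupling.} Condition on $\Fc$. For a good pair put $M=J[B,A]$ and
\[
Z=(Y_B-\bar Y_B)^TM(Y_A-\bar Y_A),\qquad V=\Eb_0[Z^2\mid\Fc]=\|C_B^{1/2}MC_A^{1/2}\|_F^2 ,
\]
where $\bar Y_A$ and $C_A$ are the conditional mean and covariance. Since the Gaussian maximizes entropy for a given covariance, $\Delta_A\ge\frac12\sum_i(t_i-1-\log t_i)$, where the $t_i$ are the eigenvalues of $C_A$. The product of any $r$ of them is thus at least $e^{-2\Delta_A-r}$. Horn's inequality $\prod_{i\le r}s_i(M_1M_2)\le\prod_{i\le r}s_i(M_1)s_i(M_2)$ \cite{HJ} now gives
\[
\prod_{i\le r}s_i(C_B^{1/2}MC_A^{1/2})\ge s^re^{-\Delta_A-\Delta_B-r}.
\]
By the inequality of arithmetic and geometric means,
\begin{equation}\label{eq:V}
V\ge r s^2e^{-2-2(\Delta_A+\Delta_B)/r}.
\end{equation}

We have $|Z|\le4R\ell^2$. Put $t=1/(8R\ell^2)$ and multiply the conditional law by the product of the factors $1-tZ$ over the good pairs. The result is a probability law in which every cell keeps its marginal, and any two cells that do not form a good pair remain independent. The only terms of $\Lambda$ whose means change are therefore the terms $Y_B^TMY_A$ of the good pairs, and each of these means falls by $tV$. The divergence of the new law from the old is at most the sum of the $\chi^2$ distances of the pairs, which is $\sum t^2V$. Jensen's inequality gives
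\begin{equation}\label{eq:gain}
\log\Eb_0[e^{-\Lambda}\mid\Fc]\ \ge\ -\Eb_0[\Lambda\mid\Fc]+\frac t2\sum_{\text{good pairs}}V .
\end{equation}

\emph{Step 4: the miss probability.} By Chebyshev's and Markov's inequalities and (\ref{eq:entropy}), each of the following fails with $\Pb_0$-probability at most $(1-\alpha)/4$:
\[
\Eb_0[\Lambda\mid\Fc]\le D_n+C\sqrt n;\qquad \text{at least $N/2$ pairs are good};\qquad \sum_A\Delta_A\le C(E'+N).
\]
So with probability at least $(1-\alpha)/4$ all three hold and the decision is $\Hc_0$. On this event, (\ref{eq:V}) and convexity bound the last term of (\ref{eq:gain}) from below by
\[
G=c\,Nrs^2\ell^{-2}\exp\bigl(-C(E'+N)/(Nr)\bigr).
\]
Since $P_M=\Eb_0\bigl[\Eb_0[e^{-\Lambda}\mid\Fc];\ \text{decide }\Hc_0\bigr]$, we obtain $\log P_M\ge-D_n-C\sqrt n+G$. By (\ref{eq:Pstar}), $G\le n\eps+C\sqrt n\le Cne^{-\lambda/2}$. Taking logarithms and using $N\ge cn/\ell^2$ and $E\ge\ell E'$ gives the claim.
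\end{proof}

The couplings in Step 3 do not interfere with one another, however strongly distant cells interact under $\Hc_1$. This is why the losses of the separate pairs add up.

\subsection{A Fusion Protocol}

Both the digital protocol and the real-packet protocol of Section~\ref{sec:packets} rest on one identity. For a given $k$, let $\Ic^\circ=\{k+1,\dots,L-k\}^2$.

\begin{lemma}\label{lem:identity}
Let $a,q$ be trigonometric polynomials of degree at most $k$ with real coefficients, and let $z$ be supported on $\Ic^\circ$. Put $v=q*z$ and $\rho=y-a*z$, and let $e$ be the restriction of $(Sq-a)*z$ to $\Ic$. Then
\begin{equation}\label{eq:identity}
y^TJy=v^T(y+\rho)+\rho^TJ\rho-e^TJ(y+\rho).
\end{equation}
\end{lemma}

\begin{proof}
Both $v$ and $w=a*z$ are supported in $\Ic$, and $\Sigma v=w+e$. Hence $Jw=v-Je$. Substitute this in $y^TJy=(Jw)^T(w+2\rho)+\rho^TJ\rho$, and note that $w+2\rho=y+\rho$.
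\end{proof}

The first term of (\ref{eq:identity}) is a sum of local quantities. If $z$ is chosen so that $\rho$ vanishes away from the boundary, the second term involves only $O(kL)$ numbers.

\begin{proposition}\label{prop:upper}
Suppose that $S=a/q$, where $a$ and $q$ are positive even functions with exponentially decaying Fourier coefficients. Let $k(\delta)$ be the least $k\ge1$ with $\sum_{|x|>k}(|a_x|+|q_x|)\le\delta$. Then, for all large $\lambda$,
\[
E_n(\eps)\le C\,n\,\lambda\,k(e^{-40\lambda}),
\]
where the constants may also depend on $a$ and $q$.
\end{proposition}

\begin{proof}
Let $\delta\ge n^{-10}$ be small and $k=k(\delta)=O(\log n)$. In Steps 1 to 3 we deliver to the fusion center a number $T$ with
\begin{equation}\label{eq:T}
|T-\Lambda(y)|\le C\delta\,(n+\|y\|^2)\quad\text{for every }y,
\end{equation}
using energy $O(nk\log(1/\delta))$.

Let $a',q'$ be the truncations of $a,q$ to degree $k$, and let $\mathsf A=a'[\Ic^\circ,\Ic^\circ]$. The eigenvalues of $\mathsf A$ lie in a fixed compact subset of $(0,\infty)$. So there are constants $\vartheta>0$ and $\theta_0<1$ with $\|\Id-\vartheta\mathsf A\|\le\theta_0$. Fix $\theta\in(\theta_0,1)$ such that $\tilde a_x=(|a_x|+|q_x|)\theta^{-|x|}$ is summable. Let $z^*=\mathsf A^{-1}y_{\Ic^\circ}$. The residual $\rho=y-a'*z^*$ then vanishes on $\Ic^\circ$.

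\emph{Step 1: convolution at $O(k)$ bits per sensor and iteration.} We say that a changing number is \emph{tracked} at resolution $\eta_t$ if sender and receiver keep a common estimate of it, initially zero, which is updated as follows. In iteration $t$ the sender transmits the integer nearest to $(\text{number}-\text{estimate})/\eta_t$, in signed unary code. Both add $\eta_t$ times this integer to the estimate, which is then correct to within $\eta_t$.

Suppose that in iteration $t$ sensor $x$ holds $z_t(x)$, where $z_0=0$ and $z_t$ is supported on $\Ic^\circ$. First, $z_t(x)$ is tracked at resolution $\theta^t$ by the sensors within $k$ hops in the same row. Call the estimate $\hat z_t(x)$. Then, for each target $x$ and for $j=k,\dots,1$, sensor $x-(0,j)$ forms
\[
\sum_ia'_{(i,j)}\,\hat z_t(x-(i,j)).
\]
It adds its estimate of the number formed for $x$ at stage $j+1$, and the result is tracked by sensor $x-(0,j-1)$ at resolution $\theta^{t+j}$. The same is done from the other side of the column, and $x$ adds the term $j=0$. Sites outside $\Ic$ are skipped, as their terms vanish.

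The number formed at stage $j$ and its estimate both differ from $\sum_{x':\,x'_2\ge j}a'_{x'}z_t(x-x')$ by at most $C\theta^{t+j}$. This follows from $\sum_{x'_2\ge j}|a_{x'}|\le C\theta^j$ and the geometric decay of the resolutions. There are two consequences. Sensor $x$ obtains a number $\hat w_t(x)$ within $C\theta^t$ of $(a'*z_t)(x)$. Also, the integer sent at stage $j$ has modulus at most
\[
C+\theta^{-t}\bigl(\tilde a*|z_t-z_{t-1}|\bigr)(x).
\]
The integer sent along the row has modulus at most $C+\theta^{-t}|z_t(x)-z_{t-1}(x)|$. We compute $q'*z_t$ in the same way. Summing over $x$ and the $O(k)$ hops, iteration $t$ uses at most
\begin{equation}\label{eq:round}
Ck\bigl(n+\theta^{-t}\sqrt n\,\|z_t-z_{t-1}\|\bigr)\ \text{bits}.
\end{equation}

\emph{Step 2: iteration.} Set $z_{t+1}=z_t+\vartheta(y-\hat w_t)$ on $\Ic^\circ$, with $\hat w_0=0$. Then $\|z_{t+1}-z^*\|\le\theta_0\|z_t-z^*\|+C\theta^t\sqrt n$, and hence
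\[
\|z_t-z^*\|\le C\theta^t(\sqrt n+\|y\|).
\]
By (\ref{eq:round}), each iteration has energy $O(nk)$. Stop at the first $t$ with $\theta^t\le\delta$. The sensors now hold vectors $\hat v$ and $\hat\rho=y-\hat w_t$ within $C\delta(\sqrt n+\|y\|)$ of $v=q'*z^*$ and $\rho$. The coefficients of $a'$ have bounded $\ell^1$ norm, so induction on $t$ also gives $\max_x\Eb_0|\hat\rho(x)|\le C^t\le\delta^{-C}$.

\emph{Step 3: aggregation.} From now on an integer $i$ is sent with a prefix-free code of length $O(\log(2+|i|))$. Each of the at most $4kL$ sensors outside $\Ic^\circ$ rounds $\hat\rho(x)$ to a multiple of $\delta$ and sends it to the fusion center, over at most $2L$ hops. This has energy $O(nk\log(1/\delta))$.

Every sensor also rounds $\hat v(x)(y_x+\hat\rho(x))-y_x^2$ to a multiple of $\delta$. The resulting integers have total expected modulus $O(n/\delta)$, and they are added exactly along a quadtree. At level $j$, $O(n4^{-j})$ partial sums travel $O(2^j)$ hops each. By concavity of the logarithm, their total expected length is $O(n4^{-j}(j+\log(1/\delta)))$. Summing over $j$ gives energy $O(n\log(1/\delta))$.

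Apply Lemma~\ref{lem:identity} to $a',q',z^*$. We have $\|e\|\le C\delta\|y\|$ and $\|v\|+\|\rho\|\le C\|y\|$. The fusion center evaluates the first two terms of (\ref{eq:identity}), less $\|y\|^2$, from what it has received, and (\ref{eq:T}) follows.

\emph{Step 4: the case $\eps\ge n^{-1/4}$.} Take $\delta=c\eps$ with $c$ small, and decide $\Hc_0$ if and only if $T\ge D_n-n\eps/2$. A false alarm requires $\|Y\|^2>2n$ or $\Lambda<D_n-n\eps/4$, so $P_F\le2/n+8/(n\eps^2)\le\alpha$. By (\ref{eq:T}) and (\ref{eq:Pstar}),
\[
P_M\le e^{-D_n+n\eps/2}\,\Eb_0e^{C\delta(n+\|Y\|^2)}\le e^{-D_n+3n\eps/4}\le e^{n\eps}P^*.
\]

\emph{Step 5: the case $\eps<n^{-1/4}$.} Here $\log n\le4\lambda$, and we produce the Neyman-Pearson decision itself. Take $\delta=n^{-10}$. With one more bit per sensor, the center learns whether $\max_x|y_x|\le n$. If so, then $|T-\Lambda|\le Cn^{-7}$. If also $|T-\tau|>Cn^{-7}$, the decision is known. The center broadcasts one bit to say whether this has happened.

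If it has not, the sensors forward the integer parts of their measurements. They then forward one more binary digit per phase, until the center can determine the sign of $\Lambda-\tau$ and broadcasts a stop bit. Since $\|\nabla\Lambda(y)\|\le\|y\|$, this uses at most
\[
Cn^{3/2}\bigl(\log n+\log(2+\|y\|)+\log^+|\Lambda-\tau|^{-1}\bigr)\ \text{bits}.
\]
The matrix $\Id-J$ has an eigenvalue at least $1-1/S_0>0$, where $S_0$ is the mean of $S$. Conditioning on the other eigencoordinates gives $\Pb_0(|\Lambda-\tau|\le u)\le C\sqrt u$. So this last stage occurs with probability $O(n^{-3})$, and by the Cauchy-Schwarz inequality its energy is $O(\log n)$.

In both cases $\delta\ge e^{-40\lambda}$, which completes the proof.
\end{proof}

\section{Properties of the Spectrum}

We now evaluate the quantities in Propositions~\ref{prop:lower} and~\ref{prop:upper}.

\subsection{Rational Spectra}

For bounded $\phi$, let $R_\phi(\ell)$ be the largest rank of $\phi[B,A]$, where $A$ and $B$ are $\ell\times\ell$ squares that share a side.

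\begin{lemma}[Rank gap]\label{lem:gap}
If $R_\phi(\ell)=o(\ell^2)$ as $\ell\to\infty$, then $\phi$ is rational.
\end{lemma}

\begin{proof}
Let $k=k_\ell=\lfloor R_\phi(\ell)^{1/2}\rfloor+1$, so that $k=o(\ell)$. Take $\ell$ large, and let $d$ be one of the four unit vectors along the axes. Inside $A$, choose a $k\times k$ square at the middle of the side facing $A+\ell d$. The corresponding columns of $\phi[A+\ell d,A]$ are linearly dependent. After a translation, this gives a nonzero polynomial $q^d$ of degree at most $k$ such that
\[
(q^d\phi)_x=0\quad\text{whenever }x\cdot d\ge1\text{ and }|x|\le\ell/3 .
\]
Let $q_\ell$ be the product of the four $q^d$. It is nonzero, has degree at most $4k$, and satisfies $(q_\ell\phi)_x=0$ for $3k<|x|\le\ell/4$. So there is a polynomial $p_\ell$ of degree at most $3k$ such that the coefficients of $q_\ell\phi-p_\ell$ vanish for $|x|\le\ell/4$.

The polynomial
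\[
q_{\ell+1}p_\ell-q_\ell p_{\ell+1}=q_\ell(q_{\ell+1}\phi-p_{\ell+1})-q_{\ell+1}(q_\ell\phi-p_\ell)
\]
has degree $o(\ell)$, and its coefficients vanish for $|x|\le\ell/5$. It is therefore zero. Thus $p_\ell/q_\ell$ equals a fixed rational function $p/q$ for all large $\ell$.

Put $g=q\phi-p$. The coefficients of $q_\ell g=q(q_\ell\phi-p_\ell)$ vanish for $|x|\le\ell/5$. Let $A'$ be a square of side $\ell'=\lfloor\ell/5\rfloor$. Then $g[A',A']$ annihilates $q_\ell*w$ for every $w$ supported at distance more than $4k$ from the complement of $A'$. The map $w\mapsto q_\ell*w$ is injective, so $\rank g[A',A']\le16k\ell'=o(\ell'^2)$. For fixed $x$, the trace of $g[A',A']$ times a suitable truncated shift is $(\ell'-|x_1|)(\ell'-|x_2|)g_x$. This trace has modulus at most $\|g\|_\infty\rank g[A',A']$. Letting $\ell\to\infty$ gives $g_x=0$. Hence $q\phi=p$.
\end{proof}

\begin{lemma}\label{lem:smooth}
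If $S$ is rational, then $qS=a$ for nonzero real even trigonometric polynomials $a,q$. If $S$ is also $C^\infty$, they can be chosen strictly positive.
\end{lemma}

\begin{proof}
Write $S=a_1/q_1$ with coprime polynomials in $e^{\iota\omega_1},e^{\iota\omega_2}$. Since $S$ is real and even, $q=|q_1(\omega)|^2+|q_1(-\omega)|^2$ and $a=qS$ prove the first claim. For the second, it suffices to show that $q_1$ has no real zero $\omega^0$. By taking resultants, the ideal generated by $a_1$ and $q_1$ contains a nonzero polynomial in $e^{\iota\omega_1}$ alone and one in $e^{\iota\omega_2}$ alone. Expand $a_1=q_1S$ in formal Taylor series at $\omega^0$. In the ring of formal series, $q_1$ then divides a power of $\omega_1-\omega_1^0$ and a power of $\omega_2-\omega_2^0$. By unique factorization it is a unit, so $q_1(\omega^0)\neq0$.
\end{proof}

\subsection{Mat\'ern Spectra}

\begin{lemma}\label{lem:entire}
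If $S$ is Mat\'ern with integer $\nu$, then $S=a/q$ for positive even periodic functions with $|a_x|+|q_x|\le Ce^{-c|x|^2}$.
\end{lemma}

\begin{proof}
For $\omega\in\Cb^2$ put $d_j(\omega)=m^2+(\omega+2\pi j)\cdot(\omega+2\pi j)$, where the dot product is bilinear. Let $u_j=d_j/d_j(0)$ and $R=1+\|\omega\|$. If $C_0$ is large and $\|j\|\ge C_0R$, then $|u_j-1|\le1/2$ and
\[
\log u_j=\frac{4\pi\,j\cdot\omega+\omega\cdot\omega}{d_j(0)}-\frac{8\pi^2(j\cdot\omega)^2}{d_j(0)^2}+O\bigl(R^3\|j\|^{-3}\bigr).
\]
Sum over the four rotations of $j$ by right angles. The explicit terms add up to $4m^2\,\omega\cdot\omega/d_j(0)^2$, which can be absorbed in the error. Hence $P=\lim_{N\to\infty}\prod_{|j|\le N}u_j$ converges locally uniformly to an even entire function that is positive on $\Rb^2$. The factors with $\|j\|\ge C_0R$ contribute $e^{O(R^2)}$. The others satisfy $|u_j|\le CR^2/(1+\|j\|^2)$, and
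\[
\sum_{\|j\|<C_0R}\log^+\frac{CR^2}{1+\|j\|^2}=O(R^2).
\]
So $|P|\le e^{CR^2}$. The same bound holds for each entire function $P/u_j$, uniformly in $j$.

On $\Rb^2$, the Hessian of $\log P$ is the limit of the sums of the Hessians of $\log d_j$ over $|j|\le N$. Shifting $\omega$ by $2\pi$ along an axis changes such a sum by $O(N)$ terms of size $O(N^{-2})$. So the Hessian is periodic. A smooth even function with periodic Hessian is the sum of a real quadratic form $\Theta$ and a periodic function. Thus $Q=Pe^{-\Theta}$ is even, entire, periodic and positive on $\Rb^2$. Put
\[
q=Q^\mu,\qquad a=qS=Q^\mu+b\sum_j\Bigl(\frac{e^{-\Theta}P/u_j}{d_j(0)}\Bigr)^{\mu}.
\]
Since $\mu\ge2$ is an integer, both functions are entire, periodic and bounded by $e^{CR^2}$. Shifting the contour in the Fourier integral by an imaginary vector of length $t$ gives $|a_x|+|q_x|\le Ce^{Ct^2-t\|x\|}$. Take $t=\|x\|/(2C)$.
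\end{proof}

The next lemma provides the matching lower bound. For integer $\nu$ the spectrum has an infinite sequence of poles in each variable, and otherwise it has a branch cut.

\begin{lemma}\label{lem:singular}
Let $S$ be Mat\'ern. Put $\chi=2$ if $\nu$ is an integer and $\chi=1$ otherwise. For $1\le k\le\ell$, every $\ell\times\ell$ square $A$ has a neighbor $B$ such that
\[
s_r(h[B,A])\ge e^{-Ck^\chi}-Ce^{-c\ell}\quad\text{for some }r\ge ck\ell .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: one transverse frequency.} Fix $t\in(0,\pi)$ and write $S(w,t)=G(\zeta)=\sum_ig_i(t)\zeta^i$, where $\zeta=e^{\iota w}$. In Steps 1 to 3 the constants may depend on $t$. We claim that, for every $k$ and every unit vector $u\in\Cb^k$,
\begin{equation}\label{eq:hankel}
\eta:=\Bigl(\sum_{i\ge1}\Bigl|\sum_{l=0}^{k-1}g_{i+l}(t)u_l\Bigr|^2\Bigr)^{1/2}\ \ge\ e^{-C k^\chi}.
\end{equation}
Let $\kappa_0<\kappa_1<\cdots$ list the numbers $(m^2+(t+2\pi j)^2)^{1/2}$, $j\in\Zb$. They are distinct, their gaps are bounded below, and $\kappa_j\le C(j+1)$. Put $\zeta_j=e^{\kappa_j}$. The formula
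\begin{equation}\label{eq:G}
G=1+b\sum_{j\ge0}\sum_{i\in\Zb}\bigl(\kappa_j^2+(w+2\pi i)^2\bigr)^{-\mu},
\end{equation}
with principal branches, continues $G$ analytically to $\{|\zeta|\ge1\}\setminus[\zeta_0,\infty)$.

Let $U(\zeta)=\sum_lu_l\zeta^{-l}$. Split the Laurent series $UG=F+F_0$, where $F$ contains the positive powers. The coefficients of $F$ have $\ell^2$ norm $\eta$, so $|F|\le\eta$ for $|\zeta|\le1/2$. Also $|F|\le C\sqrt k$ for $|\zeta|\le1$. For $|\zeta|\ge1$, both $U$ and $F_0$ are analytic and bounded by $C\sqrt k$. So $F=UG-F_0$ continues wherever $G$ does, and $|F|\le C\sqrt k(1+|G|)$ there.

\emph{Step 2: non-integer $\nu$.} Fix a compact interval $\Gamma\subset(\zeta_0,\zeta_1)$ of positive length. The function $G$ continues across $\Gamma$ from above and from below. Only the term $i=j=0$ of (\ref{eq:G}) differs between the two continuations. Their difference has modulus $2b|\sin\pi\mu|(\log^2\zeta-\kappa_0^2)^{-\mu}\ge c$ on $\Gamma$.

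Each of the corresponding continuations $F^\pm$ is analytic and bounded by $C\sqrt k$ on a fixed domain containing $\Gamma$ and the disc $|\zeta|\le1/2$. The two-constants theorem \cite{Ransford} gives $|F^\pm|\le C\sqrt k\,\eta^{\theta}$ on $\Gamma$, where $\theta\in(0,1)$ depends only on the domains. Subtracting, $|U|\le C\sqrt k\,\eta^\theta$ on $\Gamma$. Lagrange interpolation at $k$ equally spaced values of $1/\zeta$ gives $1=\|u\|\le C^k\max_\Gamma|U|$. This proves (\ref{eq:hankel}) with $\chi=1$.

\emph{Step 3: integer $\nu$.} Now $G$ is meromorphic for $|\zeta|\ge1$, with poles only at the $\zeta_j$, and
\[
(1-\zeta/\zeta_j)^\mu G(\zeta)\to b(2\kappa_j)^{-\mu}\quad\text{as }\zeta\to\zeta_j .
\]
Let $\Omega(\zeta)=\prod_j(1-\zeta/\zeta_j)^\mu$. Then $\Phi=\Omega F$ is entire, and $|\Omega|\le e^{C(1+y^2)}$ on $|\zeta|=e^y$ for $y\ge0$.

For real $x$ and $y\ge0$ we have $|\kappa_j^2+(x-\iota y)^2|\ge(\kappa_j-y)^2+x^2$. So $G$ is uniformly bounded on the circles $|\zeta|=e^y$ for which $y$ is a midpoint of consecutive $\kappa_j$. By the maximum principle, $|\Phi|\le\sqrt k\,e^{C(1+y^2)}$ on $|\zeta|\le e^y$ for every $y\ge0$. Hadamard's three-circle theorem, with radii $1/2$, $\zeta_j$ and $2\zeta_j^2$, gives
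\[
|\Phi(\zeta_j)|\le\sqrt\eta\,e^{Ck^2}\qquad(0\le j<k).
\]
On the other hand,
\[
\Phi(\zeta_j)=U(\zeta_j)\,b(2\kappa_j)^{-\mu}\prod_{i\ne j}(1-\zeta_j/\zeta_i)^\mu .
\]
The last product has modulus at least $c$, because the gaps of the $\kappa_i$ are bounded below. Hence $|U(\zeta_j)|\le\sqrt\eta\,e^{Ck^2}$ for $j<k$. The $k$ nodes $1/\zeta_j$ lie in $(0,1)$ and are at least $e^{-Ck}$ apart. Lagrange interpolation gives $1=\|u\|\le\sqrt\eta\,e^{Ck^2}$, which proves (\ref{eq:hankel}) with $\chi=2$.

\emph{Step 4: two dimensions.} For each integer $C$, the set of $t$ for which (\ref{eq:hankel}) holds with that constant, for all $k$ and $u$, is closed in $(0,\pi)$. These sets cover $(0,\pi)$. So one of them, $\mathcal T$, has measure $2\pi\gamma>0$, and $\mathcal T$ depends only on $S$.

Translate $A$ so that its rightmost column is $x_1=0$. Let $u$ be supported on the $k$ rightmost columns, and let $\hat u_l$ be the Fourier transform of the column $x_1=-l$. Keeping only the rows with $x_1\ge1$, Parseval's identity and (\ref{eq:hankel}) give
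\[
\|S[A^c,A]u\|^2\ge e^{-2Ck^\chi}\sum_{l=0}^{k-1}\frac1{2\pi}\int_{\mathcal T}|\hat u_l(t)|^2\,dt .
\]
Each summand is a Hermitian form on $\Cb^\ell$ with eigenvalues in $[0,1]$ and trace $\gamma\ell$. At least $\gamma\ell/2$ of these eigenvalues are at least $\gamma/2$. Therefore $s_{r_0}(S[A^c,A])\ge e^{-Ck^\chi}$ for $r_0=k\lceil\gamma\ell/2\rceil$.

From $Sh=1$ we have
\[
S[A^c,A]=-S[A^c,A^c]\,h[A^c,A]\,h[A,A]^{-1},
\]
so $s_{r_0}(h[A^c,A])\ge e^{-Ck^\chi}$ with a larger constant. The rows of $h[A^c,A]$ outside the eight neighbors of $A$ form a matrix of norm at most $Ce^{-c\ell}$. Apply Weyl's inequality $s_{8(r-1)+1}(\sum_{i=1}^8M_i)\le\sum_{i=1}^8s_r(M_i)$ \cite{HJ} to the eight remaining blocks, with $r=\lceil r_0/8\rceil$. One of them satisfies the claimed bound.
\end{proof}

\section{Ad Hoc Networking: Information-Energy Trade-Off}

\subsection{Energy Efficiency with Digital Messages}

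\begin{theorem}[Information-energy law]\label{thm:main}
Suppose that one of the following holds:
\begin{enumerate}
\item[(a)] $S$ is $C^\infty$, rational and not constant, and $\beta=1$;
\item[(b)] $S$ is Mat\'ern with integer $\nu$, and $\beta=3/2$;
\item[(c)] $S$ is Mat\'ern with non-integer $\nu$, and $\beta=2$.
\end{enumerate}
There are constants $c,C,\lambda_0>0$, depending only on $S$ and $\alpha$, such that for all $n=L^2$ and $\eps\ge0$ with $\lambda=\log\min(n,1/\eps)\ge\lambda_0$,
\[
c\,n\lambda^\beta\ \le\ E_n(\eps)\ \le\ C\,n\lambda^\beta .
\]
\end{theorem}

\begin{proof}
For the upper bounds, apply Proposition~\ref{prop:upper}. In case (a), Lemma~\ref{lem:smooth} gives $k(\delta)=O(1)$. In case (b), Lemma~\ref{lem:entire} gives $k(\delta)=O(\sqrt{\log(1/\delta)})$. In case (c), taking $a=S$ and $q=1$ gives $k(\delta)=O(\log(1/\delta))$.

For the lower bounds, apply Proposition~\ref{prop:lower}, noting that $L\ge e^{\lambda/2}$. In case (a), $h_x\ne0$ for some $x\ne0$. With $\ell=|x|$, this number is an entry of $h[B,A]$ for some neighbor $B$. Take $r=1$ and $s=|h_x|/2$.

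In cases (b) and (c), take $\ell=\lceil\lambda^2\rceil$ and $k=\lfloor c_1\lambda^{1/\chi}\rfloor$ in Lemma~\ref{lem:singular}. If $c_1$ is small and $\lambda$ is large, then $s_r(h[B,A])\ge2s$ with $s=e^{-\lambda/8}$ and $r\ge ck\ell$. The other hypotheses of Proposition~\ref{prop:lower} hold because $h_x$ decays exponentially. Thus
\[
E_n(\eps)\ge cnk\bigl(\lambda/4-O(\log\lambda)\bigr)\ge cn\lambda^{1+1/\chi}.
\]
\end{proof}

As in \cite{SPY08}, the energy efficiency is the gathered information divided by the energy. For the optimal detector the information is $-\log P^*=n\Kc+o(n)$, and the area is proportional to $n$. Theorem~\ref{thm:main} thus has the following consequence.

\begin{corollary}
In the three cases of Theorem~\ref{thm:main}, the best energy efficiency of the exact Neyman-Pearson detector is $\Theta((\log\mathrm{area})^{-\beta})$. With a large fixed budget of $\mathcal B$ bit-hops per sensor, the least loss of error exponent as $n\to\infty$ is $\exp(-\Theta(\mathcal B^{1/\beta}))$.
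\end{corollary}

\begin{theorem}[Rationality is necessary]\label{thm:rational}
If $S$ is bounded and not rational, then $E_n(\eps)/(n\lambda)\to\infty$ as $\lambda\to\infty$. Hence a non-constant $C^\infty$ spectrum satisfies $E_n(\eps)=\Theta(n\lambda)$ if and only if it is rational.
\end{theorem}

\begin{proof}
The function $h$ is bounded and not rational. By Lemma~\ref{lem:gap}, $R_h(\ell)/\ell$ is unbounded. Fix $\ell$ with $r=R_h(\ell)\ge1$, take squares that attain this rank, and put $s=s_r(h[B,A])/2$. Since $\sum_xh_x^2<\infty$, Proposition~\ref{prop:lower} applies for all large $\lambda$. It gives $\liminf_{\lambda\to\infty}E_n(\eps)/(n\lambda)\ge cr/(2\ell)$, where $c$ does not depend on $\ell$. The right side can be made arbitrarily large. The second claim follows from Theorem~\ref{thm:main}(a).
\end{proof}

\subsection{Energy Efficiency with Real Packets}\label{sec:packets}

We finally charge one unit for each real number that crosses a link, as in \cite{SPY08,AYTS}. Some regularity is needed, since otherwise one real number can encode all the data. A \emph{packet protocol} is a fixed finite schedule of transmissions between neighbors. Each packet is a continuous real function of the sender's measurement and the packets the sender has received. The final decision rule is arbitrary. Let $M_n$ be the least number of transmissions with which the fusion center makes the Neyman-Pearson decision for every $y\in\Rb^n$. Forwarding all the measurements shows that $M_n\le2n^{3/2}$.

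\begin{theorem}[Dichotomy]\label{thm:packets}
Let $S$ be bounded and not constant. If $S$ is rational, then $M_n=\Theta(n)$. Otherwise $\limsup_{n\to\infty}M_n/n^{3/2}>0$.
\end{theorem}

\begin{proof}
The detector decides $\Hc_0$ on a set $\{y^T(\Id-J)y\le c_0\}$ with $c_0>0$. The diagonal of $\Id-J$ is positive, so the decision depends on every measurement, and $M_n\ge n-1$.

Let $S$ be rational, and take $a,q$ from Lemma~\ref{lem:smooth}, of degree at most $k$. Let $x^*$ be the lexicographically first site with $a_{x^*}\ne0$. Define $z$ on $\Ic^\circ$, in lexicographic order, by
\[
a_{x^*}z(x)=y_{x+x^*}-\sum_{x'\ne x^*}a_{x'}\,z(x+x^*-x'),
\]
with $z=0$ elsewhere. The right side involves only earlier values of $z$ within distance $2k$. So $z$, $v=q*z$ and $\rho=y-a*z$ are computed with $O(1)$ transmissions per sensor. The residual $\rho$ vanishes on $\Ic^\circ+x^*$. Its other $O(L)$ entries reach the fusion center with $O(L^2)$ transmissions. The sum $v^T(y+\rho)-\|y\|^2$ is collected along a spanning tree. In (\ref{eq:identity}) we have $e=0$, so the center obtains $\Lambda$ exactly. Hence $M_n=O(n)$.

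For the second claim, split $\Ic$ by a horizontal or vertical line into sets $U$ and $V$, with the fusion center in $V$. Put $M=J[U,V]$ and $r=\rank M$, and suppose that $p$ packets cross the line. We show that $p\ge r-1$.

Let $y$ and $y'$ lie on the hypersurface $\mathcal Z=\{\Lambda=\tau\}$ and produce the same $p$ packets. By induction along the schedule, the mixed inputs $(y'_U,y_V)$ and $(y_U,y'_V)$ produce these packets too. The center cannot distinguish them from $y$ and $y'$, respectively. It decides $\Hc_0$ on both, so $\Lambda\ge\tau$ at both. Therefore
\[
(y_U-y'_U)^TM(y_V-y'_V)=\Lambda(y)+\Lambda(y')-\Lambda(y'_U,y_V)-\Lambda(y_U,y'_V)\le0 .
\]
The form on the left is positive definite on the $r$-dimensional subspace $\mathcal N=\{(Mw,w):w\perp\ker M\}$. So the map that sends $y\in\mathcal Z$ to its $p$ packets and its projection onto $\mathcal N^\perp$ is injective. It is a continuous map from an $(n-1)$-dimensional manifold into $\Rb^{p+n-r}$. Invariance of domain gives $p\ge r-1$.

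From $\Sigma J=\Id$ we have $\Sigma[U,U]M=-\Sigma[U,V]J[V,V]$, so $r=\rank S[U,V]$. Take $L=4\ell$. In one of the two directions there are at least $2\ell$ parallel lines for which $S[U,V]$ contains a submatrix of rank $R_S(\ell)$. No link crosses two of these lines, so $M_n\ge2\ell(R_S(\ell)-1)$. If $S$ is not rational, Lemma~\ref{lem:gap} gives $R_S(\ell)\ge c\ell^2$ for infinitely many $\ell$. For these, $M_n\ge cn^{3/2}$.
\end{proof}

The marching recursion in this proof can amplify rounding errors exponentially, which is why Proposition~\ref{prop:upper} uses a stable iteration. By Theorem~\ref{thm:main}, no Mat\'ern spectrum is rational. Thus, with real packets and exact decisions, the $\mathrm{area}^{-1/2}$ law of \cite{SPY08} can be improved to a constant for the CAR model. For Whittle's field it cannot be improved at all along a sequence of network sizes.

\section{Conclusions}

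We have found the order of the energy needed for optimal and nearly optimal detection of smooth rational and Mat\'ern fields on a square sensor lattice, over all interactive digital protocols. With in-network fusion, the efficiency of the optimal detector decays only as a power of the logarithm of the area. The power is $1$ for lattice GMRFs, $3/2$ for Mat\'ern fields that are Markov in the continuum, and $2$ for the other Mat\'ern fields. Among smooth spectra, rationality characterizes the first law. Among bounded spectra, it characterizes lossless fusion with a bounded average number of real packets per sensor. The spacing has been fixed throughout. The sharp constants, their behavior as the density grows, and irregular sensor placements remain open.

\end{document}
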